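\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{On the Optimal Convergence Rate of a Non-linear\\ Ensemble Kalman Smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
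The EnKS-4DVAR method minimizes the weak-constraint 4DVAR objective by Levenberg--Marquardt iterations, using an ensemble Kalman smoother with $N$ members as the linear solver and finite differences with step $\tau$ in place of derivatives. Each iterate is known to converge in probability to the exact one when first $\tau\to0$ and then $N\to\infty$. We prove convergence in every $L^p$ in the joint limit, with the rate $N^{-1/2}+\tau$ and a dimension-free constant. We then determine how the error depends on the length $k$ of the assimilation window and on the number $J$ of iterations. For bounded dimension and residuals, and a stable exact iteration, the largest error over all times and iterations is of order at most $\sqrt{k\log(2kJ)/N}+\tau$ with high probability. This order is optimal, including the logarithm. The model may be nonlinear and unstable. A fixed-lag variant needs an ensemble that grows only logarithmically with the window.
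\end{abstract}

\section{Introduction}

Weak-constraint four-dimensional variational data assimilation (4DVAR) estimates a trajectory of a dynamical system over $k$ time steps by solving a nonlinear least squares problem. A Gauss--Newton or Levenberg--Marquardt (LM) step for this problem is one run of the Kalman smoother (KS) \cite{Bell}. The EnKS-4DVAR method \cite{MBG} replaces that run by an ensemble Kalman smoother (EnKS) \cite{Evensen} with $N$ members, and it replaces the tangent operators by finite differences with step $\tau$.

The subject of this paper is the distance between the EnKS-4DVAR iterates $\tilde x^j$ and the exact LM iterates $x^j$. Bergou, Gratton and Mandel \cite{BGM} proved that, for fixed $k$ and $j$,
\begin{equation}\label{eq:old}
\lim_{N\to\infty}\lim_{\tau\to0}\tilde x^j=x^j\quad\text{in probability.}
\end{equation}
They left open the convergence in $L^p$ and its rate. The limit (\ref{eq:old}) also gives no indication of the ensemble size needed for a long window or for many iterations.

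More is known about the ensemble Kalman filter (EnKF). Its convergence over a fixed number of steps was proved in \cite{LeGland,MCB}. Dimension-free bounds appear in \cite{KM,AS}, and bounds for nearly linear models in \cite{CMSV}. In these results the constants depend on the number of steps. For linear models, bounds uniform in time have been obtained in \cite{DNR,CSW}. They do not carry over to the smoother, whose composite state grows with time and whose past blocks receive no model noise. In fact, experiments show that spurious correlations between distant times accumulate in the EnKS, and that a finite lag can be better than the full window \cite{Khare,Nerger,Ramgraber}. We know of no earlier theorem that gives the order of this effect. On the optimization side, \cite{BGV,BDKR} prove convergence to stationarity for LM methods with random models, an acceptance test and an adaptive penalty. Those results take the accuracy of the random model as a hypothesis and do not bound $\tilde x^j-x^j$.

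We first answer the question of \cite{BGM}. Under the growth assumption of that paper, $\tilde x^j\to x^j$ in every $L^p$ as $N\to\infty$ and $\tau\to0$ in any manner. If the Jacobians are also locally Lipschitz with polynomial growth, the error is $O(N^{-1/2}+\tau)$, independently of the dimension (Theorem~\ref{thm:Lp}). The proof uses the coupling of \cite{LeGland,MCB,BGM} and, as in \cite{KM}, the law of large numbers in the Frobenius norm. It gives no useful control of the constant in $k$ or $j$.

Our main result, Theorem~\ref{thm:main}, supplies that control. Suppose that the problem is regular near the exact iterates and that the exact iteration is stable. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\max_{j\le J}\ \max_{0\le i\le k}|\tilde x_i^j-x_i^j|
\le C\left(\sqrt{\frac{k\log(2kJ/\delta)}{N}}+\tau\right),
\end{equation}
provided that the right-hand side and $\tau^2\log(2kJN/\delta)$ are below a fixed constant. Here $C$ is independent of $k$, $J$, $N$, $\tau$ and $\delta$. It does depend on the dimension and on a bound for the residuals. Neither stability nor observability of the model is assumed. Thus the sampling error grows as $\sqrt k$, while the finite difference error does not accumulate. Theorem~\ref{thm:lower} shows that both terms are attained. In the worst case, and for a fixed small $\delta$, an ensemble of order $k\log(2kJ)/\alpha^2$ is therefore necessary and sufficient for accuracy $\alpha$. With a lag of order $\log(1/\alpha)$, the factor $k$ is replaced by $\log(1/\alpha)$. A similar trade-off is known for particle smoothers \cite{Olsson}.

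The proof of (\ref{eq:new}) rests on the orthogonality of Kalman forecast errors to past innovations \cite{AM}. This makes the forecast covariance stationary with respect to the gains, a fact that also underlies Hewer's iteration \cite{Hewer}. We use it to obtain the ensemble gains as the fixed point of a contraction. We then expand the sample cross-covariances in martingale increments, as is customary for particle systems \cite{DelMoral}. An adjoint recursion collects all spurious updates into one martingale.

Section~\ref{sec:prelim} contains the tools, and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:filter} and~\ref{sec:smoother} analyze the filter and the smoother within one LM iteration. Section~\ref{sec:4dvar} proves the convergence theorems for EnKS-4DVAR and the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or spectral norm, and $\|X\|_p=(E|X|^p)^{1/p}$. For a sequence of blocks, $|x|_\infty=\max_i|x_i|$; the induced operator norm is $|\cdot|_{\infty\to\infty}$. For ensembles $a=(a^n)_{n=1}^N$ and $b=(b^n)_{n=1}^N$ with $N\ge2$, let
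\[
\bar a=\frac1N\sum_na^n,\qquad
\ip ab=\frac1{N-1}\sum_n(a^n-\bar a)(b^n-\bar b)\T,\qquad
\sd(a)=(\tr\ip aa)^{1/2}.
\]
Then $|\ip ab|\le\sd(a)\sd(b)$. Gradients of Lipschitz functions are understood almost everywhere.

\begin{lemma}[Gaussian inequalities]\label{lem:gauss}
Let $\xi=(\xi_0,\dots,\xi_k)$ be a standard Gaussian vector, and let $\nabla_s$ be the gradient in the block $\xi_s$. Let $f,g$ be real functions of $\xi$ with Lipschitz constants $\ell_f,\ell_g$.
\begin{enumerate}
\item[(i)] $Ee^{u(f-Ef)}\le e^{u^2\ell_f^2/2}$ for all real $u$.
\item[(ii)] $|\Cov(f,g)|\le\sum_s\|\nabla_sf\|_2\|\nabla_sg\|_2$.
\item[(iii)] Evaluate $f,g$ at $N$ independent copies of $\xi$. There is an absolute constant $C$ such that for $u\ge1$, with probability at least $1-Ce^{-u}$,
\[
|\bar f-Ef|\le C\ell_f\sqrt{u/N},\qquad
|\ip fg-\Cov(f,g)|\le C\ell_f\ell_g\bigl(\sqrt{u/N}+u/N\bigr).
\]
\end{enumerate}
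\end{lemma}

\begin{proof}
Part (i) is \cite[Theorem 5.5]{BLM}. For (ii), expand $f$ and $g$ in martingale increments along $\xi_0,\dots,\xi_k$. By the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}, increment $s$ of $f$ has $L^2$ norm at most $\|\nabla_sf\|_2$. Part (iii) follows from (i) and Bernstein's inequality for the sub-exponential variable $(f-Ef)(g-Eg)$ \cite[Lemma 2.7.7, Theorem 2.8.1]{Vershynin}.
\end{proof}

The next lemma is a form of a result of Demko, Moss and Smith \cite{DMS}.

\begin{lemma}[Banded inverses]\label{lem:band}
If a complex block tridiagonal matrix $A$ satisfies $|A|,|A^{-1}|\le a$, then $|A^{-1}|_{\infty\to\infty}$ is bounded by a constant that depends only on $a$.
\end{lemma}

\begin{proof}
We have $A^{-1}=a^{-2}\sum_{n\ge0}(I-a^{-2}A^*A)^nA^*$. Term $n$ of the sum has spectral norm at most $a(1-a^{-4})^n$, and it has at most $4n+3$ nonzero blocks in each row.
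\end{proof}

We also use the Marcinkiewicz--Zygmund inequality in a Hilbert space (see \cite{KM}). For i.i.d.\ $U^n$ and $p\ge2$,
\begin{equation}\label{eq:MZ}
\|\bar U-EU^1\|_p\le C_pN^{-1/2}\|U^1\|_p ,
\end{equation}
where $C_p$ depends only on $p$.

\section{The nonlinear data assimilation problem}\label{sec:problem}

Consider the system
\[
X_0\sim N(x_{\rm b},B),\qquad X_l=\cM_l(X_{l-1})+\mu_l+N(0,Q_l),\qquad y_l=\cH_l(X_l)+N(0,R_l),
\]
for $l=1,\dots,k$, with independent noises and positive definite covariances. The operators $\cM_l$ and $\cH_l$ are continuously differentiable, and the data $y_l$ are fixed. The 4DVAR objective at a trajectory $x=(x_0,\dots,x_k)$ is
\[
\Phi(x)=|x_0-x_{\rm b}|^2_{B^{-1}}+\sum_{l=1}^k|x_l-\cM_l(x_{l-1})-\mu_l|^2_{Q_l^{-1}}+\sum_{l=1}^k|y_l-\cH_l(x_l)|^2_{R_l^{-1}} .
\]

We work with increments from a given trajectory $x$. As in \cite{MBG,BGM}, the LM penalty with parameter $\gamma>0$ is treated as a further observation. We scale all observations to have unit noise covariance. Put
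\[
b_0=x_{\rm b}-x_0,\qquad b_l=\cM_l(x_{l-1})+\mu_l-x_l,\qquad
d_l=\begin{bmatrix}R_l^{-1/2}(y_l-\cH_l(x_l))\\0\end{bmatrix},
\]
\[
F_l(z)=\frac{\cM_l(x_{l-1}+\tau z)-\cM_l(x_{l-1})}{\tau},\qquad
G_l(z)=\begin{bmatrix}R_l^{-1/2}\bigl(\cH_l(x_l+\tau z)-\cH_l(x_l)\bigr)/\tau\\ \sqrt\gamma\,z\end{bmatrix}.
\]
The matrices $M_l=F_l'(0)$ and $H_l=G_l'(0)$ do not depend on $\tau$. For $\tau=0$ we set $F_l=M_l$ and $G_l=H_l$. The LM increment $z(x)$ is the minimizer of
\begin{equation}\label{eq:ls}
|z_0-b_0|^2_{B^{-1}}+\sum_{l=1}^k|z_l-M_lz_{l-1}-b_l|^2_{Q_l^{-1}}+\sum_{l=1}^k|d_l-H_lz_l|^2 .
\end{equation}

\begin{definition}\label{def:reg}
Let $\kappa\ge2$. The trajectory $x$ is $\kappa$-regular if, for all $l$:
\begin{enumerate}
\item[(i)] the dimensions of $x_l$ and $y_l$ are at most $\kappa$, and $\gamma$ and the eigenvalues of $B,Q_l,R_l$ lie in $[1/\kappa,\kappa]$;
\item[(ii)] $|b_l|\le\kappa$ and $|y_l-\cH_l(x_l)|\le\kappa$;
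\item[(iii)] $\cM_l'$ and $\cH_l'$ are bounded by $\kappa$ and $\kappa$-Lipschitz on the balls of radius $1/\kappa$ about $x_{l-1}$ and $x_l$, respectively.
\end{enumerate}
\end{definition}

No bound is assumed outside these balls. If $x$ is $\kappa$-regular and $|x'-x|_\infty\le1/(2\kappa)$, then $x'$ is $2\kappa$-regular.

Unless stated otherwise, the constants $C<\infty$, $c>0$ and $\rho\in(0,1)$, and those implied by $O(\cdot)$, depend \emph{only on $\kappa$}. They may change from one formula to the next, and a hypothesis ``$\le c$'' means that the quantity is sufficiently small. In Sections~\ref{sec:filter} and~\ref{sec:smoother}, a $\kappa$-regular trajectory $x$ is fixed. For $\tau|z|,\tau|z'|\le1/\kappa$ we then have
\begin{equation}\label{eq:FG}
|F_l'(z)|+|G_l'(z)|\le C,\qquad |F_l'(z)-F_l'(z')|+|G_l'(z)-G_l'(z')|\le C\tau|z-z'| .
\end{equation}
Table~\ref{tab} lists the processes that will be compared.

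\begin{table}[ht]\centering
\begin{tabular}{llll}
Symbol & Meaning & Gains & Sec.\\\hline
$X_l^*$ & reference member of the linearized problem & $K^*$ & \ref{sec:KF}\\
$X_l^n$ & member $n$ of the computed ensemble & $K^N$ & \ref{sec:EnKF}\\
$X_l(K)$ & one member with prescribed gains and clipped noise & $K$ & \ref{sec:EnKFconv}\\
$\breve X_l$ & mean-field member $X_l(\breve K)$ & $\breve K$ & \ref{sec:EnKFconv}
\end{tabular}
\caption{$X$ stands for the forecast $Y$, the analysis $Z$, or the innovation $D$.}\label{tab}
\end{table}

\section{Kalman filtering}\label{sec:filter}

\subsection{Kalman filter}\label{sec:KF}

The covariances and gains of the Kalman filter for (\ref{eq:ls}) are given by $P_0=B$ and
\[
P_l^-=M_lP_{l-1}M_l\T+Q_l,\quad S_l^*=I+H_lP_l^-H_l\T,\quad K_l^*=P_l^-H_l\T(S_l^*)^{-1},\quad P_l=(I-K_l^*H_l)P_l^- .
\]
Let $A_l=(I-K_l^*H_l)M_l$, and let $T^*_{lr}=M_lA_{l-1}\cdots A_{r+1}$ for $r<l$. The LM penalty makes this filter stable, by the usual Lyapunov argument.

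\begin{lemma}\label{lem:stab}
We have $|K_l^*|+|S_l^*|\le C$. There is $c_0>0$, depending only on $\kappa$, such that $|\tilde A_l\cdots\tilde A_{r+1}|\le C\rho^{l-r}$ whenever $|\tilde A_u-A_u|\le c_0$ for $r<u\le l$.
\end{lemma}

\begin{proof}
We have $P_l^{-1}=(P_l^-)^{-1}+H_l\T H_l$, $H_l\T H_l\succeq\gamma I$ and $P_l^-\succeq Q_l$. Hence $cI\preceq P_l\preceq\kappa I$, which gives the first claim. Next,
\[
P_l=A_lP_{l-1}A_l\T+(I-K_l^*H_l)Q_l(I-K_l^*H_l)\T+K_l^*(K_l^*)\T .
\]
The last two terms add up to at least $cI$, because every vector $v$ equals $(I-K_l^*H_l)\T v+H_l\T(K_l^*)\T v$. Therefore $|P_l^{-1/2}A_lP_{l-1}^{1/2}|\le1-c$. For small $c_0$, the same bound holds for $\tilde A_l$ with $c/2$ in place of $c$. Multiply these bounds.
\end{proof}

The noise of one ensemble member consists of independent $V_0\sim N(0,B)$, $V_l\sim N(0,Q_l)$ and $W_l\sim N(0,I)$. We encode it by the standard Gaussian blocks $\xi_0=B^{-1/2}V_0$ and $\xi_l=(Q_l^{-1/2}V_l,W_l)$. For a sequence of gains $K=(K_1,\dots,K_k)$, consider the recursion $Z_0=b_0+V_0$,
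\begin{equation}\label{eq:rec}
Y_l=F_l(Z_{l-1})+b_l+V_l,\qquad D_l=d_l-W_l-G_l(Y_l),\qquad Z_l=Y_l+K_lD_l .
\end{equation}
The \emph{reference member} $(Y^*_l,D^*_l,Z^*_l)$ is the solution for $\tau=0$ and $K=K^*$. Put $h_l^*=H_l(Y_l^*-EY_l^*)$. These are affine functions of $\xi$. By Lemma~\ref{lem:stab}, their means are bounded and their gradients in $\xi_s$ are $O(\rho^{l-s})$.

By induction, $\Cov(Y_l^*)=P_l^-$ and $\Cov(Z_l^*)=P_l$. Moreover, $\Cov(Z_r^*,D_r^*)=-P_r^-H_r\T+K_r^*S_r^*=0$. Since $Y_l^*-T_{lr}^*Z_r^*$ is independent of $\xi_0,\dots,\xi_r$, we get the orthogonality relation
\begin{equation}\label{eq:orth}
\Cov(Y_l^*,D_r^*)=0,\qquad r<l .
\end{equation}

\subsection{Ensemble Kalman filter (EnKF) with finite differences}\label{sec:EnKF}

\begin{algorithm}[EnKF]\label{alg:EnKF}
Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. Member $n$, written $(Y_l^n,D_l^n,Z_l^n)$, follows (\ref{eq:rec}) with the noise $\xi^n$ and the gains
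\[
K_l^N=\ip{Y_l}{h_l}(S_l^N)^{-1},\qquad h_l^n=G_l(Y_l^n-\bar Y_l),\qquad S_l^N=I+\frac1{N-1}\sum_nh_l^n(h_l^n)\T .
\]
\end{algorithm}

\subsection{Convergence of the EnKF}\label{sec:EnKFconv}

We first study one member with prescribed gains. Let $\eta\in(0,1)$ and $\tau\le\eta^2$. Until $\eta$ is fixed below, no constant depends on it. Let $\zeta_l$ be the projection of $\xi_l$ onto the ball of radius $\eta/\tau$, with $\zeta_l=\xi_l$ if $\tau=0$. Let
\[
\cB=\{K:|K-K^*|_\infty\le\eta\}.
\]
For $K\in\cB$, let $Y_l(K),D_l(K),Z_l(K)$ solve (\ref{eq:rec}) with $\zeta$ in place of $\xi$. Let $T_{lr}(K)$ be the Jacobian of $Y_l$ with respect to $Z_r$ along this solution.

The letter $\Omega$ denotes any function of the form $\sum_sp_s(1+|\zeta_s|)$ with deterministic $p_s\ge0$ and $\sum_sp_s\le C$. The weights may depend on the time indices, but not on the gains. Note that
\begin{equation}\label{eq:env}
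\tau\Omega\le C\eta,\qquad\|\Omega\|_4\le C .
\end{equation}

\begin{lemma}\label{lem:member}
Let $\eta\le c$ and $K,K'\in\cB$. Put $\Delta=|K'-K|_\infty$ and $\Delta^*=|K-K^*|_\infty$. For $X\in\{Y,D,Z\}$, $s\le l$ and $r<l$,
\begin{gather}
|X_l(K)|\le\Omega,\qquad|X_l(K')-X_l(K)|\le\Delta\Omega,\qquad|\nabla_sX_l(K)|\le C\rho^{l-s},\label{eq:m1}\\
|T_{lr}(K)-T_{lr}^*|\le\rho^{l-r}(C\Delta^*+\tau\Omega),\qquad|\nabla_sT_{lr}(K)|\le C\tau\rho^{l-\min(r,s)},\label{eq:m2}\\
Y_l(K')-Y_l(K)=\sum_{r=1}^{l-1}T_{lr}(K)(K_r'-K_r)D_r(K)+O(\Delta^2\Omega),\label{eq:m3}\\
|X_l(K)-X_l^*(\zeta)|\le\eta\Omega,\label{eq:m4}\\
\|X_l(K)-X_l^*\|_2\le C(\Delta^*+\tau),\qquad\|\nabla_s(X_l(K)-X_l^*)\|_2\le C(\Delta^*+\tau)\rho^{l-s}.\label{eq:m5}
\end{gather}
Here $X_l^*(\zeta)$ is the reference member evaluated at $\zeta$ rather than at $\xi$.
\end{lemma}

\begin{proof}
Suppose that $\tau|Z_{u-1}|,\tau|Y_u|\le c_1$ for all $u\le l$, with $c_1\le1/\kappa$. Write $F_u(z)=\bigl(\int_0^1F_u'(vz)\,dv\bigr)z$, and similarly for $G_u$. By (\ref{eq:FG}),
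\[
Z_u=\tilde A_uZ_{u-1}+O(1+|\zeta_u|),\qquad|\tilde A_u-A_u|\le C(c_1+\eta).
\]
Fix $c_1$ so that the last bound is at most $c_0$ for all $\eta\le c_1$. Lemma~\ref{lem:stab} gives $|Z_l|\le C\sum_{s\le l}\rho^{l-s}(1+|\zeta_s|)$, a bound that is evident for $l=0$. For small $\eta$, it follows that $\tau|Z_l|\le C\eta\le c_1$, and then that $\tau|Y_{l+1}|\le C\eta\le c_1$. Induction proves the first bound in (\ref{eq:m1}).

The Jacobian of $Z_u$ with respect to $Z_{u-1}$ is $(I-K_uG_u'(Y_u))F_u'(Z_{u-1})$. It is within $c_0$ of $A_u$, so Lemma~\ref{lem:stab} applies to products of these Jacobians. The derivative of $Z_s$ in $\xi_s$ is bounded. The derivative of $Z_r$ in $K_r$, in a direction $\dot K_r$, is $\dot K_rD_r$. The chain rule now gives the other two bounds in (\ref{eq:m1}).

Factor $u$ of the product $T_{lr}$ is a $C$-Lipschitz function of $(K_u,\tau Z_{u-1},\tau Y_u)$. If these arguments change by $e_u$ within the range just described, telescoping shows that $T_{lr}$ changes by at most $C\rho^{l-r}\sum_{u=r+1}^le_u$. We use this three times.
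\begin{itemize}
\item Comparison with the arguments $(K_u^*,0,0)$ gives the first bound in (\ref{eq:m2}). The factor $l-r$ is absorbed by increasing $\rho$.
\item A change $v$ in $\xi_s$ has $e_u\le C\tau\rho^{u-s}|v|$ for $u\ge s$, and $e_u=0$ for $u<s$. This gives the second bound in (\ref{eq:m2}).
\item A change from $K$ to $K'$ has $e_u\le\Delta(1+\tau\Omega)\le C\Delta$. Hence $|T_{lr}(K')-T_{lr}(K)|\le C\Delta\rho^{l-r}$.
\end{itemize}
By the last bound and (\ref{eq:m1}), the derivative $\dot K\mapsto\sum_rT_{lr}\dot K_rD_r$ of $Y_l$ is $\Omega$-Lipschitz in $K$. This proves (\ref{eq:m3}).

The difference $w_l=Z_l(K)-Z_l^*(\zeta)$ satisfies $w_0=0$ and $w_l=A_lw_{l-1}+O(\Delta^*\Omega+\tau\Omega^2)$. The corresponding differences for $Y_l$ and $D_l$ are $O(|w_{l-1}|+\tau\Omega^2)$. Together with (\ref{eq:env}), this gives (\ref{eq:m4}) and $\|X_l(K)-X_l^*(\zeta)\|_2\le C(\Delta^*+\tau)$. By Markov's inequality,
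\begin{equation}\label{eq:clip}
\|\xi_s-\zeta_s\|_2+\mathbb P(\xi_s\ne\zeta_s)^{1/2}\le C(\tau/\eta)^2\le C\tau .
\end{equation}
The first bound in (\ref{eq:m5}) follows.

Finally, on the event $\xi_s=\zeta_s$, the gradients in $\xi_s$ of $X_s(K)$ and $X_s^*$ differ by $O(\Delta^*+\tau\Omega)$. For $l>s$ we have $\nabla_sY_l=T_{ls}\nabla_sZ_s$, $\nabla_sD_l=-G_l'(Y_l)\nabla_sY_l$ and $\nabla_sZ_l=\nabla_sY_l+K_l\nabla_sD_l$. By (\ref{eq:m2}), on this event $|\nabla_s(X_l(K)-X_l^*)|\le\rho^{l-s}(C\Delta^*+\tau\Omega)$. On its complement, use (\ref{eq:m1}) and (\ref{eq:clip}).
\end{proof}

Let $\nu$ be a probability measure on noise sequences, and let $\sigma\in[1,2]$. Define the \emph{gain map} on $\cB$ by
\[
\cK_l(K)=\sigma\Cov_\nu\bigl(Y_l(K),h_l(K)\bigr)\bigl(I+\sigma E_\nu[h_l(K)h_l(K)\T]\bigr)^{-1},\qquad
h_l(K)=G_l\bigl(Y_l(K)-E_\nu Y_l(K)\bigr).
\]

\begin{lemma}\label{lem:contr}
Suppose that $E_\nu|\xi_l|^2\le4\kappa$ and $E_\nu|\xi_l-\zeta_l|^2\le\eta^2$ for all $l$, and that $|\Cov_\nu(Y_l^*,D_r^*)|\le\eta$ for all $r<l$. Then
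\[
|\cK(K')-\cK(K)|_\infty\le C\eta|K'-K|_\infty,\qquad K,K'\in\cB .
\]
\end{lemma}

\begin{proof}
All remainders are measured in $L^2(\nu)$, where $\Omega=O(1)$. By (\ref{eq:m4}), the second hypothesis and (\ref{eq:FG}),
\[
Y_l(K)=Y_l^*+O(\eta),\qquad D_l(K)=D_l^*+O(\eta),\qquad h_l(K)=H_l(Y_l^*-E_\nu Y_l^*)+O(\eta).
\]
The same holds for $K'$. Put $U=\sum_{r<l}T_{lr}^*(K_r'-K_r)D_r^*$, so that $U=O(\Delta)$. Since $\Delta\le2\eta$, (\ref{eq:m2}), (\ref{eq:m3}) and (\ref{eq:FG}) give
\[
Y_l(K')-Y_l(K)=U+O(\eta\Delta),\qquad h_l(K')-h_l(K)=H_l(U-E_\nu U)+O(\eta\Delta).
\]
The third hypothesis gives $\Cov_\nu(U,Y_l^*)=O(\eta\Delta)$. By bilinearity, both $\Cov_\nu(Y_l,h_l)$ and $E_\nu[h_lh_l\T]$ change by $O(\eta\Delta)$ between $K$ and $K'$. Both are bounded, and matrix inversion is $1$-Lipschitz on $\{S\succeq I\}$.
\end{proof}

We now fix $\eta$, depending only on $\kappa$, so small that $C\eta\le1/2$ in Lemma~\ref{lem:contr}. From here on, $\tau\le c$.

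Take for $\nu$ the Gaussian law, and let $\sigma=1$. Lemma~\ref{lem:contr} applies by (\ref{eq:orth}) and (\ref{eq:clip}). By (\ref{eq:m5}) and (\ref{eq:FG}), $|\cK(K^*)-K^*|_\infty\le C\tau\le\eta/2$. So $\cK$ maps $\cB$ into itself, and it has a fixed point $\breve K$ with $|\breve K-K^*|_\infty\le C\tau$. A breve marks quantities evaluated at $\breve K$. In addition, let
\[
\breve h_l=G_l(\breve Y_l-E\breve Y_l),\qquad\Gamma_l=G_l'(\breve Y_l-E\breve Y_l),\qquad\breve S_l=I+E[\breve h_l\breve h_l\T].
\]

\begin{lemma}\label{lem:mf}
We have $|E\breve Z_l-EZ_l^*|+|E\breve D_l-ED_l^*|+|\breve S_l-S_l^*|\le C\tau$. For $r<l$,
\begin{equation}\label{eq:mf}
|\Cov(\breve h_l,\breve D_r)|\le C\tau\rho^{l-r},\qquad|\Cov(\breve h_l,\breve Z_r)-\Cov(h_l^*,Z_r^*)|\le C\tau\rho^{l-r}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:FG}), the bounds (\ref{eq:m5}), with $\Delta^*\le C\tau$, also hold for $\breve h_l-h_l^*$. This gives the first claim. For $X\in\{D,Z\}$, write
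\[
\Cov(\breve h_l,\breve X_r)-\Cov(h_l^*,X_r^*)=\Cov(\breve h_l-h_l^*,\breve X_r)+\Cov(h_l^*,\breve X_r-X_r^*).
\]
By Lemma~\ref{lem:gauss}(ii), this has norm at most $C\tau\sum_{s\le r}\rho^{l-s}\rho^{r-s}$. Finally, $\Cov(h_l^*,D_r^*)=0$ by (\ref{eq:orth}).
\end{proof}

For the smoother, a bound on $h_l^n-\breve h_l(\xi^n)$ will not be enough; we need its leading term. Let $\Psi_0$ consist of the entries of $\breve Z_0$. For $l\ge1$, let $\Psi_l$ consist of the entries of
\[
\breve Y_l,\quad\breve Z_l,\quad\breve D_l,\quad\breve h_l,\quad\Gamma_l,\quad\text{and}\quad(l-r)^2(\Gamma_l\breve T_{lr})\otimes\breve D_r\quad(1\le r<l).
\]
Every $\psi\in\Psi_l$ is a function of $\xi_0,\dots,\xi_l$ with
\begin{equation}\label{eq:memory}
|\nabla_s\psi|\le C\rho^{l-s}.
\end{equation}
For the last family, use (\ref{eq:m1}), (\ref{eq:m2}), $|\nabla_s\Gamma_l|\le C\tau\rho^{l-s}$ and $\tau|\breve D_r|\le C$. They bound the gradient by $C(l-r)^2\rho^{l-\min(r,s)}$, and (\ref{eq:memory}) follows after increasing $\rho$.

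Let $\psi_{[r]}=E[\psi\mid\xi_0,\dots,\xi_r]$. By (\ref{eq:memory}), it has Lipschitz constant at most $C\rho^{l-r}$. A function $f$ of $\xi$ is identified with the ensemble $f^n=f(\xi^n)$.

\begin{theorem}\label{thm:EnKF}
Let $t\ge\log(2k)$ and $\eps=\sqrt{t/N}$. Suppose that $\eps\le c$ and $\tau^2(t+\log N)\le c$. With probability at least $1-e^{-t}/2$, Algorithm~\ref{alg:EnKF} satisfies the following for all $l$.
\begin{enumerate}
\item[(i)] $\sd(X_l-\breve X_l)+|\bar X_l-E\breve X_l|\le C\eps$ for $X\in\{Y,Z,D,h\}$, and $|S_l^N-\breve S_l|\le C\eps$.
\item[(ii)] For $\psi\in\Psi_l$, $r\le l$ and $X\in\{Z,D\}$,
\[
\sd(\psi_{[r]})\le C\rho^{l-r},\qquad|\ip{\psi_{[r]}}{X_r}-\Cov(\psi,\breve X_r)|\le C\eps\rho^{l-r}.
\]
\item[(iii)] For every $a\in\mathbb R^N$,
\[
|\ip{h_l-\breve h_l}{a}|\le C\eps\max_{\psi\in\Psi_l}|\ip\psi a|+C\eps^2\sd(a).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
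The probability that some $\xi_l^n$ is clipped is at most $CN(k+1)e^{-\eta^2/(4\tau^2)}\le e^{-t}/4$. Apply Lemma~\ref{lem:gauss}(iii), with $u$ a large multiple of $t$, to all pairs among the functions $\psi_{[r]}$ and the entries of $\xi_l,Y_l^*,D_l^*$. There are $O(k^6)$ pairs and $e^t\ge2k$, so the total failure probability is at most $e^{-t}/4$. We work outside these two exceptional events.

Let $\nu$ be the empirical measure of $\xi^1,\dots,\xi^N$, let $\sigma=N/(N-1)$, and call the resulting gain map $\cK^N$. The hypotheses of Lemma~\ref{lem:contr} hold, because $E_\nu|\xi_l|^2\le3\kappa+C\eps$ and, by (\ref{eq:orth}), $|\Cov_\nu(Y_l^*,D_r^*)|\le C\eps$. So $\cK^N$ is $\frac12$-Lipschitz on $\cB$. Since $|E_\nu\breve Y_l-E\breve Y_l|\le C\eps$, the function $h_l(\breve K)$ formed with this $\nu$ differs from $\breve h_l$ by $O(\eps)$. The concentration bounds then give $|\cK^N(\breve K)-\breve K|_\infty\le C\eps$. As $\eps$ and $\tau$ are small, $\cK^N$ maps $\cB$ into itself and has a fixed point within $C\eps$ of $\breve K$.

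The matrix $\cK_l^N(K)$ depends only on $K_1,\dots,K_{l-1}$, and no noise is clipped. Induction on $l$ therefore shows that this fixed point is the sequence $K^N$ of Algorithm~\ref{alg:EnKF}, and that $X_l^n$ is $X_l(K^N)$ evaluated at $\xi^n$. By (\ref{eq:m1}) and (\ref{eq:FG}), $|X_l^n-\breve X_l^n|\le\eps\Omega^n$ for $X\in\{Y,Z,D,h\}$. Also $E_\nu\Omega^2\le C$. These facts and the concentration bounds give (i). They also give (ii), since $\Cov(\psi_{[r]},\breve X_r)=\Cov(\psi,\breve X_r)$.

Finally, Taylor's formula for $G_l$, (\ref{eq:m3}) and $\tau\Omega\le C$ give
\[
h_l^n-\breve h_l^n=\sum_{r=1}^{l-1}\Gamma_l^n\breve T_{lr}^n(K_r^N-\breve K_r)\breve D_r^n-\Gamma_l^n(\bar Y_l-E\breve Y_l)+O(\eps^2\Omega^n).
\]
The explicit terms form a linear combination of the $\psi^n$ with $\psi\in\Psi_l$. The coefficients do not depend on $n$, and their norms add up to at most $C\eps(1+\sum_r(l-r)^{-2})\le C\eps$. This proves (iii).
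\end{proof}

\section{Kalman smoothing}\label{sec:smoother}

\subsection{Kalman smoother (KS)}

\begin{lemma}\label{lem:KS}
The minimizer of (\ref{eq:ls}) is given by
\[
z_i(x)=EZ_i^*+\sum_{l=i+1}^k\Cov(Z_i^*,h_l^*)(S_l^*)^{-1}ED_l^*,
\]
and $|\Cov(Z_i^*,h_l^*)|\le C\rho^{l-i}$.
\end{lemma}

\begin{proof}
This is the fixed-point smoothing formula \cite{AM}. The minimizer is the mean computed by the Kalman filter for the composite state \cite[Lemma 5.1]{BGM}. In that filter, block $i$ has mean $EZ_i^*$ at time $i$, and the innovation at time $l$ is $ED_l^*$. The cross-covariance between block $i$ and the current block is multiplied on the right by $M_l\T$ in a forecast, and by $(I-K_l^*H_l)\T$ in an analysis. Before analysis $l$ it therefore equals $P_i(T_{li}^*)\T=\Cov(Z_i^*,Y_l^*)$. Sum the updates, and use Lemma~\ref{lem:stab} for the bound.
\end{proof}

\subsection{Ensemble Kalman smoother (EnKS)}

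\begin{algorithm}[EnKS with lag $L$]\label{alg:EnKS}
Let $1\le L\le k$, and run Algorithm~\ref{alg:EnKF}. For $i=0,\dots,k$, put $k_i=\min(i+L,k)$, $Z_{i|i}^n=Z_i^n$, and
\[
Z_{i|l}^n=Z_{i|l-1}^n+\ip{Z_{i|l-1}}{h_l}(S_l^N)^{-1}D_l^n,\qquad i<l\le k_i .
\]
Return $z^N(x)=(\bar Z_{i|k_i})_{i=0}^k$.
\end{algorithm}

For $L=k$, this is the inner loop of EnKS-4DVAR in \cite{BGM}, written for increments and scaled observations. The initial ensemble is centered at $x_{\rm b}$, as the objective requires; this mean is written $\tilde x_0^0$ in the algorithm statements of \cite{BGM}.

\subsection{Convergence of the EnKS}

Each of the $L$ updates of a block carries an error of order $\tau+\eps$. The next theorem shows that the total is only of order $\tau+\sqrt L\,\eps$.

\begin{theorem}\label{thm:EnKS}
Let $t\ge\log(2k)$, $Lt/N\le c$ and $\tau^2(t+\log N)\le c$. With probability at least $1-e^{-t}$,
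\[
|z^N(x)-z(x)|_\infty\le C\Bigl(\sqrt{Lt/N}+\tau+\rho^L\mathbf 1_{L<k}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\eps=\sqrt{t/N}$. Fix a time $i$ and one coordinate of the state. Let $a_l^n$, $\breve a$ and $a^*$ be this coordinate of $Z_{i|l}^n$, $\breve Z_i$ and $Z_i^*$. Below, $l$ and $r$ range over $i+1,\dots,k_i$. The update reads
\begin{equation}\label{eq:a}
a_l^n=a_{l-1}^n+g_l\T D_l^n,\qquad g_l=(S_l^N)^{-1}\ip{h_l}{a_{l-1}} .
\end{equation}

\emph{Step 1: expansion of the cross-covariances.} Write $\partial_r\psi=\psi_{[r]}-\psi_{[r-1]}$. We have
\[
\ip{\psi_{[r]}}{a_{r-1}}=\ip{\partial_r\psi}{a_{r-1}}+\ip{\psi_{[r-1]}}{a_{r-1}},\qquad
\ip{\psi_{[r]}}{a_r}=\ip{\psi_{[r]}}{a_{r-1}}+\ip{\psi_{[r]}}{D_r}g_r .
\]
Applying these identities in turn, we get for $\psi\in\Psi_l$
\begin{equation}\label{eq:key}
\ip\psi{a_{l-1}}=\ip{\psi_{[i]}}{a_i}+\sum_{r\le l}\ip{\partial_r\psi}{a_{r-1}}+\sum_{r<l}\ip{\psi_{[r]}}{D_r}g_r .
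\end{equation}

Let $\mathcal F_r$ be generated by the noise of all members up to time $r$. The ensemble $a_{r-1}$ is $\mathcal F_{r-1}$-measurable. Given $\mathcal F_{r-1}$, the variable
\[
\ip{\partial_r\psi}{a_{r-1}}=\frac1{N-1}\sum_n(a_{r-1}^n-\bar a_{r-1})\,\partial_r\psi(\xi^n)
\]
is a centered function of $(\xi_r^n)_{n=1}^N$. By (\ref{eq:memory}), its Lipschitz constant is at most $C\rho^{l-r}\sd(a_{r-1})/\sqrt N$. Use Lemma~\ref{lem:gauss}(i) and a union bound over the $O(k^4)$ choices of $i,r,l,\psi$ and the coordinate. With probability at least $1-e^{-t}/4$, all of them satisfy
\begin{equation}\label{eq:incr}
|\ip{\partial_r\psi}{a_{r-1}}|\le C\eps\rho^{l-r}\sd(a_{r-1}).
\end{equation}
Let $\mathcal E$ be the intersection of this event with that of Theorem~\ref{thm:EnKF}.

\emph{Step 2: a priori bounds on $\mathcal E$.} Keep $\rho$ fixed in this step, and put
\[
\varrho=\frac{1+\rho}2,\qquad m_l=\max\{\sd(a_i),\dots,\sd(a_l)\},\qquad\beta_l=\varrho^{\,l-i}+\eps m_{l-1}.
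\]
Then $\sum_{r<l}\rho^{l-r}\beta_r\le C\beta_l$. Theorem~\ref{thm:EnKF} gives $\sd(a_i)\le C$ and $\sd(D_r)\le C$. By Theorem~\ref{thm:EnKF}(ii) and (\ref{eq:incr}), the first two terms on the right of (\ref{eq:key}) are $O(\beta_l)$.

If $\psi$ is an entry of $\breve h_l$, then (\ref{eq:mf}) and Theorem~\ref{thm:EnKF}(ii) give $|\ip{\psi_{[r]}}{D_r}|\le C(\tau+\eps)\rho^{l-r}$. Since $S_l^N\succeq I$ and $\sd(h_l-\breve h_l)\le C\eps$, we obtain
\[
|g_l|\le C\beta_l+C(\tau+\eps)\sum_{r<l}\rho^{l-r}|g_r| .
\]
As $\tau+\eps$ is small, induction yields $|g_l|\le C\beta_l$. For a general $\psi\in\Psi_l$ we have $|\ip{\psi_{[r]}}{D_r}|\le C\rho^{l-r}$. So (\ref{eq:key}) and $\sd(D_l-\breve D_l)\le C\eps$ give
\begin{equation}\label{eq:apriori}
|g_l|+\max_{\psi\in\Psi_l}|\ip\psi{a_{l-1}}|+|\ip{D_l}{a_{l-1}}|\le C\beta_l .
\end{equation}
By (\ref{eq:a}) and (\ref{eq:apriori}),
\[
\sd(a_l)^2=\sd(a_{l-1})^2+2g_l\T\ip{D_l}{a_{l-1}}+g_l\T\ip{D_l}{D_l}g_l\le\sd(a_{l-1})^2+C\beta_l^2 .
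\]
Hence $m_{k_i}^2\le C+CL\eps^2m_{k_i}^2$. Since $L\eps^2\le c$, we conclude that $m_{k_i}\le C_1$, with $C_1$ depending only on $\kappa$. Consequently,
\begin{equation}\label{eq:sum}
\eps\sum_l\beta_l\le C\eps(1+L\eps)\le C\sqrt L\,\eps .
\end{equation}

\emph{Step 3: the adjoint recursion.} On $\mathcal E$, Theorem~\ref{thm:EnKF}(i),(iii) and (\ref{eq:apriori}) give $\breve S_lg_l=\ip{\breve h_l}{a_{l-1}}+O(\eps\beta_l)$. Insert (\ref{eq:key}) and use Theorem~\ref{thm:EnKF}(ii). The result is
\begin{equation}\label{eq:lin}
\breve S_lg_l-\sum_{r<l}\Cov(\breve h_l,\breve D_r)g_r=\Cov(\breve h_l,\breve a)+\sum_{r\le l}\ip{\partial_r\breve h_l}{a_{r-1}}+O(\eps\beta_l).
\end{equation}
Define deterministic vectors $\lambda_r$, backward from $r=k_i$, by
\[
\breve S_r\lambda_r-\sum_{l>r}\Cov(\breve D_r,\breve h_l)\lambda_l=E\breve D_r .
\]
We have $\breve S_r\succeq I$, and $\sum_{l>r}|\Cov(\breve D_r,\breve h_l)|\le C\tau\le\frac12$ by Lemma~\ref{lem:mf}. The same lemma therefore gives
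\begin{equation}\label{eq:lambda}
|\lambda_r|\le C,\qquad|\lambda_r-(S_r^*)^{-1}ED_r^*|\le C\tau .
\end{equation}
Multiply (\ref{eq:lin}) by $\lambda_l\T$ and sum over $l$. The left-hand side becomes $\sum_rg_r\T E\breve D_r$. On the other hand, (\ref{eq:a}) gives $\bar a_{k_i}=\bar a_i+\sum_rg_r\T\bar D_r$. Using Theorem~\ref{thm:EnKF}(i), (\ref{eq:apriori}) and (\ref{eq:sum}), we find on $\mathcal E$ that
\begin{equation}\label{eq:final}
\bar a_{k_i}=E\breve a+\sum_l\lambda_l\T\Cov(\breve h_l,\breve a)+\sum_r\ip{\partial_r\phi_r}{a_{r-1}}+O(\sqrt L\,\eps),\qquad\phi_r=\sum_{l\ge r}\lambda_l\T\breve h_l .
\end{equation}

\emph{Step 4: the martingale and the bias.} On $\mathcal E$, the sum over $r$ in (\ref{eq:final}) equals
\[
\mathfrak M=\sum_r\ip{\partial_r\phi_r}{a_{r-1}}\,\mathbf 1_{\sd(a_{r-1})\le C_1}.
\]
By (\ref{eq:memory}) and (\ref{eq:lambda}), $|\nabla_r\phi_r|\le C$. So on the whole probability space, given $\mathcal F_{r-1}$, term $r$ of $\mathfrak M$ is a centered function of $(\xi_r^n)_n$ with Lipschitz constant at most $C/\sqrt N$. Successive conditioning and Lemma~\ref{lem:gauss}(i) give $Ee^{u\mathfrak M}\le e^{Cu^2L/N}$. Hence, with probability at least $1-e^{-t}/4$, we have $|\mathfrak M|\le C\sqrt L\,\eps$ for all $i$ and all coordinates.

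By Lemma~\ref{lem:mf}, (\ref{eq:lambda}) and the decay bound in Lemma~\ref{lem:KS}, the deterministic part of (\ref{eq:final}) equals
\[
Ea^*+\sum_{l=i+1}^{k_i}\Cov(a^*,h_l^*)(S_l^*)^{-1}ED_l^*+O(\tau).
\]
Compare this with the formula in Lemma~\ref{lem:KS}. The omitted terms with $l>k_i$ contribute $O(\rho^L)$, and there are none if $L=k$.
\end{proof}

\section{Variational data assimilation and 4DVAR}\label{sec:4dvar}

\subsection{The Levenberg--Marquardt method}

\begin{algorithm}[LM method]\label{alg:LM}
Given $x^0$, let $x^j=\cT(x^{j-1})$ for $j\ge1$, where $\cT(x)=x+z(x)$.
\end{algorithm}

Let $z\T\cA(x)z$ be the quadratic part of (\ref{eq:ls}), with $\cA(x)$ symmetric. Then
\begin{equation}\label{eq:T}
\cT(x)=x-\tfrac12\cA(x)^{-1}\nabla\Phi(x).
\end{equation}

\begin{lemma}\label{lem:lip}
There is $\Lambda\ge1$, depending only on $\kappa$, such that $\cT$ is $\Lambda$-Lipschitz for $|\cdot|_\infty$ on the ball of radius $1/(2\kappa)$ about any $\kappa$-regular trajectory.
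\end{lemma}

\begin{proof}
On this ball, $\cA$ is block tridiagonal and $\kappa^{-1}I\preceq\cA\preceq CI$. By Lemma~\ref{lem:band}, $|\cA^{-1}|_{\infty\to\infty}\le C$. Each block of $\cA$ and of $\nabla\Phi$ is a bounded Lipschitz function of at most three blocks of $x$. The claim follows from (\ref{eq:T}).
\end{proof}

The next assumption concerns only the exact iteration.

\begin{assumption}\label{ass}
(a) Every $x^j$, $j\ge0$, is $\kappa$-regular.

(b) There is an integer $q\in[1,\kappa]$ such that $|\cT^q(x)-x^{j+q}|_\infty\le\frac12|x-x^j|_\infty$ for all $j\ge0$ and all $x$ with $|x-x^j|_\infty\le1/\kappa$.
\end{assumption}

Part (b) follows, with no loss in $k$, from the usual second-order condition for local linear convergence.

\begin{lemma}\label{lem:suff}
Assume (a). Let $x^\dagger$ be a $\kappa$-regular stationary point of $\Phi$. Suppose that $\cM_l$ and $\cH_l$ have $\kappa$-Lipschitz second derivatives on the balls that Definition~\ref{def:reg} associates with $x^\dagger$, and that
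\begin{equation}\label{eq:second}
\kappa^{-1}I\preceq\tfrac12\nabla^2\Phi(x^\dagger)\preceq2\cA(x^\dagger)-\kappa^{-1}I .
\end{equation}
If $|x^{j_0}-x^\dagger|_\infty\le c$ for some $j_0$, then Assumption~\ref{ass} holds with $\kappa$ replaced by a constant that depends only on $\kappa$ and $j_0$.
\end{lemma}

\begin{proof}
Let $\cA=\cA(x^\dagger)$ and $T=\cT'(x^\dagger)=I-\frac12\cA^{-1}\nabla^2\Phi(x^\dagger)$. The matrix $\cA^{1/2}T\cA^{-1/2}$ is symmetric. By (\ref{eq:second}), its spectrum lies in $[-\theta_0,\theta_0]$, where $\theta_0<1$ depends only on $\kappa$. Let $\theta_1=(1+\theta_0)/2$. For complex $w$ with $|w|=\theta_1$, the block tridiagonal matrix $\cA(wI-T)$ and its inverse have spectral norm at most $C$. Lemma~\ref{lem:band} gives $|(wI-T)^{-1}|_{\infty\to\infty}\le C$. Cauchy's formula then gives $|T^n|_{\infty\to\infty}\le C\theta_1^n$. Fix $n$ so that this is at most $1/4$.

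Differentiating (\ref{eq:T}) shows, as in Lemma~\ref{lem:lip}, that $\cT'$ is $C$-Lipschitz near $x^\dagger$ in the maximum norms. So $\cT^n$ is $\frac12$-Lipschitz on a ball about $x^\dagger$, whose radius $r_0\le1/\kappa$ depends only on $\kappa$. For small $c$, all $x^j$ with $j\ge j_0$ lie within $r_0/2$ of $x^\dagger$. If $|x-x^j|_\infty\le\Lambda^{-j_0}r_0/2$, then $\cT^{j_0}(x)$ lies in that ball, at distance at most $\Lambda^{j_0}|x-x^j|_\infty$ from $x^{j+j_0}$. Take $q=j_0+un$, with $u$ the least integer such that $2^{-u}\Lambda^{j_0}\le\frac12$.
\end{proof}

For a single problem, (\ref{eq:second}) holds for some $\kappa$ exactly when $\cT'(x^\dagger)$ has spectral radius less than one. Thus, for smooth operators, Assumption~\ref{ass} holds for some $\kappa$ whenever the LM method converges to such a point.

\subsection{EnKS-4DVAR}

\begin{algorithm}[EnKS-4DVAR]\label{alg:main}
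Let $\tilde x^0=x^0$. For $j\ge1$, run Algorithm~\ref{alg:EnKS} at $\tilde x^{j-1}$ with $N_j\ge2$ members, step $\tau_j\in[0,1]$ and new independent noise. Set $\tilde x^j=\tilde x^{j-1}+z^{N_j}(\tilde x^{j-1})$.
\end{algorithm}

The method of \cite{MBG,BGM} is the case $L=k$. We begin with fixed $k$ and $j$. This first theorem uses neither Definition~\ref{def:reg} nor Assumption~\ref{ass}.

\begin{theorem}\label{thm:Lp}
Let $L=k$. Suppose that $\cM_l,\cM_l',\cH_l,\cH_l'$ are bounded in norm by $\kappa(1+|x|^s)$ at every $x$. Fix $j$ and $1\le p<\infty$, and let $\omega=\max_{r\le j}(N_r^{-1/2}+\tau_r)$. Then $\|\tilde x^j-x^j\|_p\to0$ as $\omega\to0$.

If, in addition, $|f'(x)-f'(x')|\le\kappa(1+|x|+|x'|)^s|x-x'|$ for $f=\cM_l,\cH_l$, then
\[
\|\tilde x^j-x^j\|_p\le C\omega .
\]
Here $C$ depends only on $j,k,p,s,\kappa$ and on upper bounds for $\gamma$, $\tr B$, $\tr Q_l$, $|R_l^{-1}|$, $|x_{\rm b}|$, $|\mu_l|$, $|y_l|$ and $|x^0|$.
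\end{theorem}

\begin{proof}
We prove the second statement first. Call a variable \emph{bounded} if each of its $L^p$ norms is bounded by a constant of the stated kind. Write $U\approx U'$ if $(U-U')/\omega$ is bounded. Covariances and gains are measured in the Frobenius norm, and all other matrices in the spectral norm. By H\"older's inequality, $\approx$ is preserved by products of bounded variables. By symmetry, no norm below depends on the member index.

Assume by induction on $j$ that $\tilde x^{j-1}\approx x^{j-1}$ and that both are bounded. Define a reference ensemble by running the smoother at $x^{j-1}$ with $\tau=0$, the noise of iteration $j$, and the exact gains
\[
\Cov(Z_{0:l|l-1},H_lY_l)\bigl(I+\Cov(H_lY_l)\bigr)^{-1},
\]
where $Z_{0:l|l-1}$ is the composite forecast. Its members are i.i.d., and their final mean is $x^j-x^{j-1}$ \cite[Lemma 5.3]{BGM}. We show by induction on $l$ that corresponding members of the two ensembles are bounded and related by $\approx$. The same is true of the vectors $b_l,d_l$ in the two runs, which settles $l=0$.

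For the forecast, write
\begin{equation}\label{eq:secant}
F_l(Z_{l-1}^n)=\Bigl(\int_0^1\cM_l'\bigl(\tilde x_{l-1}^{j-1}+v\tau_jZ_{l-1}^n\bigr)\,dv\Bigr)Z_{l-1}^n .
\end{equation}
The integral is $\approx\cM_l'(x_{l-1}^{j-1})$, so the forecasts are related by $\approx$. The same argument applies to $G_l(Y_l^n)$ and $h_l^n$, and hence to the sample moments that form the gain. By (\ref{eq:MZ}), the sample covariances of the reference ensemble are $\approx$ the exact ones. Inversion is $1$-Lipschitz on $\{S\succeq I\}$. Thus the composite gains $\hat K$ and $K$ of the two runs are bounded, and $\hat K\approx K$.

The vector $W_l^n$ is not bounded independently of the dimension. However, it is standard Gaussian and independent of $\hat K$, so
\[
\|(\hat K-K)W_l^n\|_p\le C_p\bigl\||\hat K-K|_{\rm F}\bigr\|_p,\qquad\|KW_l^n\|_p\le C_p|K|_{\rm F}.
\]
This completes the induction on $l$. Averaging the members and using (\ref{eq:MZ}) gives $\tilde x^j\approx x^j$.

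For the first statement, read $U\approx U'$ as $U-U'\to0$ in every $L^p$ as $\omega\to0$. The Lipschitz condition was used only for the integral in (\ref{eq:secant}) and its analogues for $G_l$. These integrals converge in probability, by continuity of the Jacobians, and they are bounded in every $L^p$. Hence they converge in every $L^p$.
\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $c,C>0$ and $\rho,\theta\in(0,1)$, depending only on $\kappa$, with the following property. Let $J\le\infty$ and $t_j\ge\log(2k)$, and put
\[
\omega_j=\sqrt{Lt_j/N_j}+\tau_j+\rho^L\mathbf 1_{L<k}.
\]
Suppose that $\omega_j\le c$ and $\tau_j^2(t_j+\log N_j)\le c$ for all $j\le J$. Then, with probability at least $1-\sum_{j\le J}e^{-t_j}$,
\[
|\tilde x^j-x^j|_\infty\le C\sum_{r=1}^j\theta^{j-r}\omega_r\qquad\text{for all }j\le J .
\]
If $J<\infty$ and only part (a) of Assumption~\ref{ass} holds, for $j\le J$, the same is true with $c$ and $C$ depending also on $J$, but still not on $k$.
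\end{theorem}

\begin{proof}
Let $e_j=|\tilde x^j-x^j|_\infty$. If $e_{j-1}\le1/(2\kappa)$, then $\tilde x^{j-1}$ is $2\kappa$-regular. Apply Theorem~\ref{thm:EnKS} conditionally on the earlier iterations. With the stated probability, for all $j\le J$,
\begin{equation}\label{eq:onestep}
e_{j-1}\le1/(2\kappa)\quad\Longrightarrow\quad|\tilde x^j-\cT(\tilde x^{j-1})|_\infty\le C_2\omega_j .
\end{equation}
Let $r_1=\Lambda^{-q}/(4\kappa)$, and choose $c$ so that $q\Lambda^qC_2c\le r_1/2$. Suppose that $e_j\le r_1$. Use Lemma~\ref{lem:lip}, (\ref{eq:onestep}) and induction on $s\le\min(q,J-j)$. Both $\tilde x^{j+s}$ and $\cT^s(\tilde x^j)$ stay within $1/(2\kappa)$ of $x^{j+s}$, and
\[
|\cT^s(\tilde x^j)-x^{j+s}|_\infty\le\Lambda^se_j,\qquad|\tilde x^{j+s}-\cT^s(\tilde x^j)|_\infty\le\Lambda^sC_2\sum_{u=1}^s\omega_{j+u}.
\]
These inequalities bound $e_{j+s}$. For $s=q$, Assumption~\ref{ass}(b) improves the bound to
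\[
e_{j+q}\le\tfrac12e_j+\Lambda^qC_2\sum_{u=1}^q\omega_{j+u}\le r_1 .
\]
Start from $e_0=0$ and iterate over $j=0,q,2q,\dots$. This proves the claim with $\theta=2^{-1/\kappa}$. Without (b), use the induction on $s$ once, with $j=0$ and $q=J$.
\end{proof}

With $L=k$, constant $N_j=N$ and $\tau_j=\tau$, and $t_j=\log(2kJ/\delta)$, the theorem gives (\ref{eq:new}).

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and let $0<\delta<1$ and $0<\alpha\le1/2$.
\begin{enumerate}
\item[(i)] Let $J<\infty$, $N_j=N$ and $\tau_j\le c\min\{\alpha,(\log(2kJN/\delta))^{-1/2}\}$. Let either $L=k$ or $L=\min\{k,\lceil C\log(1/\alpha)\rceil\}$. If
\[
N\ge CL\alpha^{-2}\log(2kJ/\delta),
\]
then $\max_{j\le J}|\tilde x^j-x^j|_\infty\le\alpha$ with probability at least $1-\delta$.
\item[(ii)] Let $L=k$, $N_j\ge Ck\log(2kj^2/\delta)$ and $\tau_j^2\log(2kj^2N_j/\delta)\le c$ for all $j$. If $N_j/\log j\to\infty$, then $\tilde x^j-x^j\to0$ with probability at least $1-\delta$. On this event, if the LM iterates converge to a minimizer of $\Phi$, the EnKS-4DVAR iterates converge to the same minimizer.
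\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $t_j=\log(2kJ/\delta)$ for (i), and with $t_j=\log(2kj^2/\delta)$ for (ii). In the second case, $\sum_je^{-t_j}\le\delta$ and $\omega_j\to0$.
\end{proof}

\subsection{Optimality of the rate}

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa$ and $c>0$ with the following property. For every $k\ge1$, there are two scalar problems that satisfy Assumption~\ref{ass} and for which Algorithm~\ref{alg:main}, with $L=k$ and any constant $N\ge2$ and $\tau\in[0,1]$, satisfies respectively
\begin{gather}
\mathbb P\left(\max_{j\le J}|\tilde x^j-x^j|_\infty\ge c\min\Bigl\{1,\sqrt{k\log(2kJ)/N}\Bigr\}\right)\ge c\quad\text{for all }J\ge1,\label{eq:low1}\\
\mathbb P\bigl(|\tilde x^1-x^1|_\infty\ge c\tau\bigr)\ge c.\label{eq:low2}
\end{gather}
\end{theorem}

\begin{proof}
All constants in this proof are absolute. We use the Paley--Zygmund inequality, $\mathbb P(X\ge EX/2)\ge(EX)^2/(4EX^2)$ for $X\ge0$.

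\emph{The first problem.} Take $\cM_l=0$, $\mu_l=x_{\rm b}=0$, $B=Q_l=1$, $\cH_l(x)=x$, $R_l=2$, $y_l=3$, $\gamma=1/2$ and $x^0=(0,1,\dots,1)$. Then $\cT(x)_0=0$ and $\cT(x)_l=(3+x_l)/4$ for $l\ge1$. So $x^j=x^0$ for all $j$, and Assumption~\ref{ass} holds.

In iteration $j$, let $X_{i|l}^n=\tilde x_i^{j-1}+Z_{i|l}^n$. The algorithm becomes
\begin{equation}\label{eq:ex}
X_{l|l-1}^n=V_l^n,\qquad X_{i|l}^n=X_{i|l-1}^n+\frac{\ip{X_{i|l-1}}{V_l}}{1+s_l}\,(o_l-U_l^n-V_l^n),\quad i\le l .
\end{equation}
Here $s_l=\ip{V_l}{V_l}$, $o_l=(3+\tilde x_l^{j-1})/2$, and $U_l^n=2^{-1/2}(1,1)W_l^n$ is standard normal. Replace $o_l$ by its projection onto $[3/2,5/2]$. This changes nothing until after the first iteration with an error larger than $1$, so it suffices to prove (\ref{eq:low1}) for the modified process. Since $Es_l=1$ and $Es_l^2\le3$, we have
\begin{equation}\label{eq:s}
\mathbb P(1/2\le s_l\le24)\ge1/24 .
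\end{equation}

Define ensembles $w_l$ backward in time by $w_k=0$ and
\[
w_{l-1}=w_l+\frac{\chi_l-\beta_l}{1+s_l}V_l,\qquad\beta_l=\ip{w_l}{V_l},\qquad\chi_l=o_l-\bar U_l-\bar V_l-\ip{w_l}{U_l}.
\]
By (\ref{eq:ex}), $\bar X_{i|l}+\ip{w_l}{X_{i|l}}$ is the same for all $l\ge i$. Hence $\tilde x_i^j=\bar X_{i|i}+\ip{w_i}{X_{i|i}}$. The ensemble $w_i$ depends only on the earlier iterations and on the noise at times after $i$. Put $n=N-1$ and $q_i=\ip{w_i}{w_i}$. Given the earlier iterations, the noise at times after $i$, and $V_i$, the variable $\tilde x_i^j$ with $i\ge1$ is Gaussian with variance
\begin{equation}\label{eq:var}
\Bigl(\frac{s_i}{1+s_i}\Bigr)^2\Bigl(\frac1N+\frac{q_i}n\Bigr).
\end{equation}

We next bound $q_i$ from below. We have
\[
q_{l-1}-q_l=\frac{2\beta_l(\chi_l-\beta_l)}{1+s_l}+\frac{s_l(\chi_l-\beta_l)^2}{(1+s_l)^2}.
\]
Condition on the earlier iterations and on the noise at times after $l$. Then $\beta_l\sim N(0,q_l/n)$, and $(\beta_l,s_l)$ has the same law as $(-\beta_l,s_l)$. The variable $\chi_l\sim N(o_l,2/N+q_l/n)$ is independent of this pair. By (\ref{eq:s}) and $o_l\ge3/2$, the conditional mean of $q_{l-1}$ is at least $(1-2/n)q_l+c$. Since $|q_{l-1}-q_l|\le C(\beta_l^2+\chi_l^2)$, its conditional $L^2$ norm is at most $(1+C/n)q_l+C$.

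Let $\ell=\lfloor\min(k,n)/4\rfloor$ and $1\le i\le k-\ell$. If $\ell\ge1$, iterate these two bounds $\ell$ times, conditionally on the noise after time $i+\ell$. The mean of $q_i$ is at least $c(q_{i+\ell}+\ell)$, and its $L^2$ norm is at most $C(q_{i+\ell}+\ell)$. Hence $\mathbb P(q_i\ge c\ell)\ge c$, which is trivially true for $\ell=0$ as well. The variable $s_i$ is independent of $q_i$, and $1+\ell\ge\min(k,N)/8$. So there is $p_0>0$ such that, with probability at least $4p_0$, the variance (\ref{eq:var}) is at least
\[
v^2=c\min(k,N)/N .
\]
Call a pair $(j,i)$, with $j\le J$ and $1\le i\le k$, \emph{good} if its variance (\ref{eq:var}) is at least $v^2$. The number of good pairs is at most $kJ$, and its mean is at least $2p_0kJ$. It is therefore at least $p_0kJ$ with probability at least $p_0$.

Reveal the noise one iteration at a time, and within an iteration in the order $V_k,U_k,V_{k-1},U_{k-1},\dots,V_0$. Whether $(j,i)$ is good is known before $U_i$ is revealed, and $\tilde x_i^j$ is known immediately afterwards. Let $a>0$ and $u=a\sqrt{\log(2kJ)}$. At a good pair, the conditional probability that $|\tilde x_i^j-x_i^j|\le uv$ is at most $\pi=\mathbb P(|N(0,1)|\le u)$. Thus
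\[
\mathbb P\Bigl(\max_{j\le J}|\tilde x^j-x^j|_\infty>uv\Bigr)\ge p_0-\pi^{\lceil p_0kJ\rceil}.
\]
For $a\le1$ we have $1-\pi\ge c(kJ)^{-2/3}$. So the last term is at most $p_0/2$ once $kJ$ exceeds an absolute constant. For the finitely many remaining values of $kJ$, the same holds if $a$ is small enough. Since $\min(1,uv)\ge c\min\{1,\sqrt{k\log(2kJ)/N}\}$, this proves (\ref{eq:low1}).

\emph{The second problem.} Take $\cM_k(x)=x^2$, $\cM_l=0$ for $l<k$, $\cH_l=0$, $B=Q_l=R_l=\gamma=1$, $x_{\rm b}=\mu_l=y_l=0$ and $x^0=0$. Then $x^j=0$ for all $j$. Lemma~\ref{lem:suff} applies with $j_0=0$, because $\frac12\nabla^2\Phi(0)=I\preceq\cA(0)$.

Now let $s_l=\ip{Y_l}{Y_l}$, and let $U_l^n$ be the second entry of $W_l^n$. In the first iteration, $Z_l^n=(Y_l^n-s_lU_l^n)/(1+s_l)$ for $l\ge1$. Therefore
\[
\tilde x_k^1=\frac{\tau A+\bar V_k-s_k\bar U_k}{1+s_k},\qquad A=\frac1N\sum_{n=1}^N(Z_{k-1}^n)^2 .
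\]
We have $\|Z_{k-1}^n\|_4\le C$, so $EA^2+Es_k\le C$. Also $EA\ge c$: this is clear for $k=1$, and for $k>1$ it follows from $EA\ge E[s_{k-1}^2/(1+s_{k-1})^2]$ and (\ref{eq:s}). The inequalities of Paley--Zygmund and Markov give $\mathbb P(A\ge c,\ s_k\le C)\ge c$. The pair $(\bar V_k,\bar U_k)$ is symmetric and independent of $(A,s_k)$. Hence $\bar V_k-s_k\bar U_k\ge0$ with conditional probability at least $1/2$, and (\ref{eq:low2}) follows.
\end{proof}

\section{Conclusion}

The EnKS-4DVAR iterates converge to the Levenberg--Marquardt iterates in every $L^p$, jointly in $N$ and $\tau$, and at the rate $N^{-1/2}+\tau$ for sufficiently smooth operators. For a stable iteration, the worst-case error over $k$ time steps and $J$ iterations has the exact order $\sqrt{k\log(2kJ)/N}+\tau$ in the range covered by Theorem~\ref{thm:main}. In particular, the limit (\ref{eq:old}) is not uniform in the window length, even for a scalar linear problem. A lag logarithmic in the accuracy removes the linear growth of the ensemble size with $k$.

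The constants in Theorem~\ref{thm:main} depend on the dimension, on $\gamma$, and on the largest residual. We have not determined the sharp form of these dependences. It also remains open whether that theorem, like Theorem~\ref{thm:Lp}, holds with traces of covariances in place of the dimension.

\end{document}
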